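\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\eps{\varepsilon}
\def\CC{\mathbb C}
\def\QQ{\mathbb Q}
\def\ZZ{\mathbb Z}
\def\cC{\mathcal C}

\title{Exact inversion of the binomial and negative binomial cumulative distribution functions by circuits of polynomial size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximation determines a quantile of a discrete distribution only if the prescribed probability is not too close to a value of the distribution function. We study this difficulty for the binomial and negative binomial distributions, with an integer size parameter and rational probabilities, all written in binary. We prove that the exact quantile is computed, for all inputs, by Boolean circuits of polynomial size. There is also a polynomial-time algorithm that never errs and answers all but polynomially many of the inputs of a given length. The circuits contain a table of the remaining inputs, which we do not construct efficiently, and the exponents are not explicit. The proof uses the Stokes phenomenon of the incomplete beta function to limit how closely algebraic curves can follow its graph.
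\end{abstract}

Keywords: binomial cumulative distribution function; negative binomial cumulative distribution function; exact inversion; Stokes phenomenon; rational points; circuit complexity.

AMS classification: 33B20, 41A60, 11J82, 68Q25.

\section{Introduction}

Critical values of exact tests, sample sizes and random variates are obtained by inverting the binomial and negative binomial cumulative distribution functions
\[
P(n,p,x)=\sum_{k=0}^x\binom nk p^k(1-p)^{n-k},\qquad
P^{NB}(r,p,x)=\sum_{k=0}^x\binom{k+r-1}{k}p^r(1-p)^k .
\]
In terms of the incomplete beta function
\begin{equation}\label{beta}
I_p(a,b)=\frac1{B(a,b)}\int_0^p t^{a-1}(1-t)^{b-1}\,dt
\end{equation}
we have, with $x<n$ in the first formula,
\begin{equation}\label{rel}
P(n,p,x)=I_{1-p}(n-x,x+1),\qquad P^{NB}(r,p,x)=I_p(r,x+1).
\end{equation}
The inversion problem asks for the least integer $x\ge0$ at which the distribution function is at least a given $\alpha$.

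Gil, Segura and Temme \cite{GST}, building on \cite{Temme}, treat $x$ as a real variable, compute it from an asymptotic expansion, and round. They point out that their method becomes more efficient as $n$ grows, unlike the library routines they tested. We ask whether the \emph{exact} integer can be had at a cost polynomial in the number of digits of the data.

The obstacle is the rounding. Say that a collection of positive rational numbers has \emph{length} at most $L$ if all numerators and denominators are at most $2^L$. The denominator of $P(n,p,x)$ may have about $nL$ bits. The elementary lower bound for a nonzero difference $P(n,p,x)-\alpha$ therefore calls for a working precision exponential in $L$, and exact summation is as expensive. Our main result is the following.

\begin{theorem}\label{main}
Consider the inversion problem for $P$ or $P^{NB}$, with a positive integer $n$ or $r$ and rational $p,\alpha\in(0,1)$. There is an absolute constant $C$ with these properties.
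\begin{enumerate}
\item[(a)] A deterministic polynomial-time algorithm returns either the exact quantile or ``undecided''. For each $L\ge2$, at most $L^C$ inputs of length at most $L$ are undecided.
\item[(b)] For each $L\ge2$, a Boolean circuit with at most $L^C$ gates returns the exact quantile for every input of length at most $L$.
\end{enumerate}
\end{theorem}

No relation between the parameters is assumed. For example, $p$ and $\alpha$ may have far more digits than $n$, and $x$ may be small. The theorem rests on a separation result in which all four parameters vary.

\begin{theorem}\label{sep}
There is an absolute constant $C$ such that the following holds for each $L\ge2$. Among the quadruples $(a,b,p,\alpha)$ of length at most $L$, with positive integers $a,b$ and rational $p,\alpha\in(0,1)$, all but at most $L^C$ satisfy one of these conditions:
\begin{enumerate}
\item[(i)] $|I_p(a,b)-\alpha|>2^{-L^C}$;
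\item[(ii)] $a=b$ and $p=\alpha=\frac12$;
\item[(iii)] $\min(a,b)\le L^C$ and $I_p(a,b)=\alpha$.
\end{enumerate}
\end{theorem}

We do not prove that there are no exceptions, and so we do not prove that exact inversion is possible in uniform polynomial time. The constant $C$ comes from a compactness argument and is not computed.

Earlier work on these distributions stops at the rounding step. The inequalities of Zubkov and Serov \cite{ZS} confine the binomial quantile to two consecutive integers; see \cite{Har} for related bounds in the negative binomial case. Rigorous evaluation with increasing precision \cite{Joh} decides between candidates, but gives no bound for the precision needed. Products of powers with binary exponents were compared in \cite{ESY} by means of Baker's theorem, and we use that idea when $a$ or $b$ is small. Balaji and Datta \cite{BD} obtained polynomial-size circuits for another exact comparison, the unary sum of square roots problem. We know of no earlier polynomial bound for the present problem.

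The counting of rational points follows the approach of Bombieri and Pila \cite{BP}, with the Weierstrass polydiscs of Binyamini and Novikov \cite{BN}. Points close to definable sets are counted in \cite{Hab}, and the connection with correct rounding is developed in \cite{BH}. The polylogarithmic bounds of \cite{BN,BNZ} use differential equations in all variables, which are not available for $a$ and $b$. Methods for the zeta and gamma functions \cite{Mas,BJ} concern a single variable, whereas we need uniformity over all curves and for $a,b$ as large as $2^L$. The new ingredient is Theorem~\ref{curves}. Roughly, an algebraic curve that follows the graph of $I_p(a,b)$ very closely must do so on both sides of a Stokes line, and this is possible only if the jumps of the two ends of the integration path cancel.

In \S\ref{sec:rep} we give the representation that we need. Theorems~\ref{curves} and~\ref{sep} are proved in \S\ref{sec:curves} and \S\ref{sec:points}. The two distributions are inverted in \S\ref{sec:bin} and \S\ref{sec:neg}. The Appendix collects the auxiliary results and defines the \emph{size} of a polynomial and of a variety.

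\section{Results for the incomplete beta function}\label{sec:rep}

As in \cite{GST} we write $\nu=a+b$ and $\xi=a/\nu$. In place of the logarithmic variable used there we take algebraic ones:
\begin{equation}\label{coord}
\eps_1=\sqrt{\frac b{a\nu}},\qquad \eps_2=\sqrt{\frac a{b\nu}},\qquad p=\xi(1+\eps_1z).
\end{equation}
Conversely,
\begin{equation}\label{ab}
a=\frac1{\eps_1(\eps_1+\eps_2)},\qquad b=\frac1{\eps_2(\eps_1+\eps_2)}.
\end{equation}
Let $\eps=(\eps_1,\eps_2)$, with Euclidean norm $|\eps|$, and put
\[
D(\eps,y)=(1+\eps_1y)(1-\eps_2y),\qquad S(\eps,y)=\int_0^y\frac{s\,ds}{D(\eps,s)},\qquad w=\frac{e^{-S}}{D}.
\]
Then $w=(1+\eps_1y)^{a-1}(1-\eps_2y)^{b-1}$, and $t=\xi(1+\eps_1y)$ turns \eqref{beta} into
\begin{equation}\label{rep}
I_p(a,b)=\int_{-1/\eps_1}^z w\,dy\Big/\int_{-1/\eps_1}^{1/\eps_2}w\,dy .
\end{equation}

\subsection{Some estimates}

Fix a small $c_0>0$. For complex $\eps,y$ with $|\eps||y|\le c_0$,
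\begin{equation}\label{west}
\log w=-\tfrac12y^2+O\big(|\eps|(|y|+|y|^3)\big),\qquad |w|\le2e^{|y|^2},
\end{equation}
and $|w|\le2e^{-y^2/3}$ if $y$ is real. For large $R$ define
\[
N_R=\int_{-R}^Rw\,dy,\qquad H_R(\eps,z,\alpha)=\int_{-R}^zw\,dy-\alpha N_R .
\]
These functions are holomorphic for $|\eps|\le c_0/R$ and $|z|\le R$. In that region $N_R=\sqrt{2\pi}+o(1)$ as $R\to\infty$, and
\begin{equation}\label{Hest}
|H_R+\alpha N_R|\le4+2|z|e^{|z|^2},\qquad |H_R-H_{R'}|\le(1+|\alpha|)e^{-R^2/4},
\end{equation}
the second for $R\le R'\le c_0/|\eps|$.

For real $a,b\ge1$ the function $w$ is log-concave, and $|\eps|^2\le2/\min(a,b)$. Hence, if $|\eps|\le c_0/R$, the range $|y|>R$ contributes at most $e^{-R^2/4}$ to the integrals in \eqref{rep}.

\subsection{Evaluation, and the case of a small parameter}

For positive integers $a,b$ we have
\begin{equation}\label{sum}
1-I_p(a,b)=(1-p)^b\sigma,\qquad \sigma=\sum_{k=0}^{a-1}\binom{b+k-1}kp^k .
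\end{equation}
The symmetry $I_p(a,b)=1-I_{1-p}(b,a)$ lets us assume $a\le b$ when we use this formula. If the data have length at most $L$, then $\sigma$ has length $O(aL)$.

\begin{lemma}\label{eval}
For data of length at most $L$ as in Theorem~\ref{sep}, $I_p(a,b)$ can be computed with error at most $2^{-N}$ in time polynomial in $L$ and $N$.
\end{lemma}

\begin{proof}
Let $R$ be $N$ plus a large constant. If $\min(a,b)\le R^4$, use \eqref{sum} and repeated squaring in fixed-point arithmetic. Otherwise $|\eps|\le2R^{-2}$. In \eqref{rep}, replace the end points by $\pm R$ and $z$ by the nearest point of $[-R,R]$. By \eqref{west} on $|y|\le2R$, a Taylor polynomial of degree $O(R^2)$ approximates $w$ on $[-R,R]$ within $e^{-R^2}$. Its coefficients follow from $Dw'=-(y+D')w$. They lie in $\QQ(\sqrt{ab\nu})$ and have polynomially many digits.
\end{proof}

\begin{lemma}\label{small}
For the same data, let $a_0=\min(a,b)$. The equality $I_p(a,b)=\alpha$ can be tested in time polynomial in $a_0$ and $L$. If it fails, then $|I_p(a,b)-\alpha|\ge\exp(-O(a_0L^3))$.
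\end{lemma}

\begin{proof}
Equality means $(1-p)^b=(1-\alpha)/\sigma$. The denominator on the left is at least $2^b$, so this requires $b=O(a_0L)$, and then it can be checked directly. The lower bound follows from \eqref{baker}.
\end{proof}

\section{Results for algebraic curves}\label{sec:curves}

We work in $\CC^4$ with coordinates $(\eps_1,\eps_2,z,\alpha)$. Put $(a_1,a_2,a_3)=(a,b,-a-b)$. Let $\mathcal B$ be the set of forms $\pm a_i\pm a_j$ with $i\ne j$, regarded as rational functions of $\eps$ through \eqref{ab}.

\begin{theorem}\label{curves}
There are absolute constants $K,T_0$ with the following property. Let $T\ge T_0$, and let $\cC$ be an irreducible complex component of a curve of size at most $T$. Let $\Gamma$ be a closed disc in its normalization that a linear form of norm one maps conformally onto a disc of radius at least $e^{-T}$. Suppose that, for some $R\ge T^K$,
\[
|\eps|\le c_0/R,\qquad |z|,|\alpha|\le T,\qquad |H_R|\le\exp(-T^{2K})\qquad\text{on }\Gamma .
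\]
Then either $\alpha$ vanishes on $\cC$, or $\alpha$ and some $\beta\in\mathcal B$ are constant on $\cC$, with
\begin{equation}\label{concl}
|\beta|\le T^{2K},\qquad |\alpha\pm(1-\alpha)e^{2\pi i\beta}|\le e^{-T}
\end{equation}
for one of the two signs.
\end{theorem}

\begin{remark}
The second alternative occurs. On the line $\eps_1=\eps_2$, $z=0$, $\alpha=\frac12$ we have $H_R=0$ and $a-b=0$.
\end{remark}

Suppose that the theorem is false. Then for every integer $m$ there is a counterexample with $K=m^4$ and $T\ge e^m$. We let $m\to\infty$, pass to subsequences when necessary, and mostly omit the index $m$. We regard $\cC$ as a compact Riemann surface. Its genus is $O(T^2)$, and linear forms in the coordinates have degree at most $T$ on it. For the potential theory used below see \cite{Ran}.

\subsection{A harmonic measure}

Put
\[
Z=T^3,\qquad M=e^{2Z^2},\qquad \tau=Z^{-3},\qquad R_0=T^{c_1},\qquad r_0=c_0/R_0,
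\]
where $c_1\ge30$ is an absolute constant larger than the exponent in Lemma~\ref{liou}. Let $U$ be the component containing $\Gamma$ of the set where
\[
\chi=\log\max\big(|\eps|/r_0,\ |z|/Z,\ |\alpha|/M\big)<0 .
\]
Its boundary is semialgebraic and has no isolated points, so it is regular. Let $\omega$ be $1$ on $\Gamma$, $0$ outside $U$, and harmonic in between. By the maximum principle the sets $\{\omega>t\}$, $0<t<1$, are connected.

For $R_0\le R'\le T^K$, \eqref{Hest} gives
\begin{equation}\label{two}
\begin{aligned}
|H_{R'}|&\le M^2 &&\text{at points of $U$ with }|\eps|\le c_0/R',\\
|H_{R'}|&\le M^2e^{-R'^2/4} &&\text{on }\Gamma .
\end{aligned}
\end{equation}
The two-constants theorem and \eqref{Hest} now show that
\begin{equation}\label{first}
|H_{R_0}|\le e^{-Z^3}\quad\text{and}\quad|\alpha|\le M/e\qquad\text{where }\omega\ge\tau/3 .
\end{equation}

We claim that
\begin{equation}\label{reach}
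\chi>-1\text{ at some point where }\omega>\tau .
\end{equation}
Let $E$ be the Dirichlet integral of $\omega$. Take the maximum of $\omega$ over the fibres of the linear form in the theorem. This gives a function on $\CC$, with Dirichlet integral at most $E$, that equals $1$ on a disc of radius $e^{-T}$ and vanishes outside the concentric disc of radius $4M$. Thus $E\ge2\pi/\log(4Me^T)\ge Z^{-2}$.

If \eqref{reach} fails, then $\tau\min(-\chi,1)$ has the same boundary values as $\omega$ on $\{0<\omega<\tau\}$. The Dirichlet integral of $\omega$ over this set is $\tau E$. That of $\chi$ over $\{-1<\chi<0\}$ is $O(T)$, by the degree bound. Dirichlet's principle gives $\tau E=O(\tau^2T)$, which is false. This proves \eqref{reach}.

We also need discs in $U$. Let $\lambda$ be a linear form that is nonconstant on $\cC$. Call a value of $\lambda$ \emph{bad} if it is critical, or if it is taken at a point where one of the nonconstant functions among $\eps_1/r_0$, $\eps_2/r_0$, $z/Z$, $\alpha/M$ equals $2$, $3$ or $\infty$. There are $O(T^2)$ bad values. Schottky's theorem and Cauchy's estimate give the following statement, with an absolute $c>0$.

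\medskip\noindent
(S) If $P\in U$, $\chi(P)\le-1$, and $\lambda(P)$ has distance at least $\delta$ from the bad values, then the branch of $\lambda^{-1}$ through $P$ maps the disc of radius $c\delta$ about $\lambda(P)$ into $U$.

\subsection{The range of the variable $z$}\label{sec:z}

Let $\tau\le t<1$, and suppose that $|\eps|\le r_0/e$ on $\{\omega>t\}$. We show that $\chi\le-1$ on this set.

Otherwise, by \eqref{first}, $|z|>Z/e$ at one of its points. By connectedness the set contains a point where $z=z_1$ satisfies $Z/4\le|z_1|\le Z/e$ and has distance at least $1$ from the bad values of $z$. By (S) and Harnack's inequality, a disc $|z-z_1|\le c$ lifts to $\{\omega\ge\tau/3\}$.

Assume $\Re z_1\ge0$; the other case is the same with $\alpha$ in place of $1-\alpha$. On the disc,
\[
(1-\alpha)N_{R_0}=H_{R_0}+\int_z^{R_0}w\,dy=\frac{e^{-z^2/2}}z\,(1+o(1)).
\]
To see this, integrate horizontally to $\Re y=3Z$, then vertically to the real axis, then along it. By \eqref{west}, replacing $w$ by $e^{-y^2/2}$ on the first part costs $O(r_0Z^4|e^{-z^2/2}|)$. The other parts are $O(e^{-2Z^2})$. Now use \eqref{first} and the asymptotic form of the complementary error function.

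It follows that $\log(1-\alpha)=\text{const}-z_1(z-z_1)+O(1)$ on the disc. By Rouch\'e's theorem, the nonconstant function $\alpha$ takes one value at least $c'Z$ times, with an absolute $c'>0$. This exceeds its degree, a contradiction.

\subsection{The choice of a scale}

We look for a range of $|\eps|$ in which part of $\cC$ behaves like a line through the origin. The selection is of the kind known from P\'olya peaks \cite{Edr} and Wiman--Valiron theory \cite{Hay}.

The function
\[
\rho(t)=\max_{\omega\ge t}\log(|\eps|/r_0),\qquad 0<t\le1,
\]
is continuous, nonpositive and nonincreasing, and it is convex by the two-constants theorem. By \eqref{reach} and \S\ref{sec:z}, $\rho(\tau)>-1$.

Put $R_j=e^jR_0$, and let $J$ be the largest integer with $R_{J+1}\le T^K$, so that $J\sim m^4\log T$. For $1\le j\le J+1$ let $t_j$ be the least solution of $\rho(t_j)=-j$. Then $|\eps|\le c_0/R_j$ on $\{\omega\ge t_j\}$. By convexity, the differences $d_j=t_{j+1}-t_j$ satisfy
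\[
\tau<t_1\le d_1\le d_2\le\dots\le d_J\le1 .
\]
Let $j_*$ maximize $d_je^{-j/m^3}$, and put
\[
q_j=\frac{d_je^{-j/m^3}}{d_{j_*}e^{-j_*/m^3}}\le1 .
\]
Then $j_*\le1+9m^3\log T$, and $q_J\le d_J$ for large $m$. We claim that
\begin{equation}\label{flat}
y_j:=-\max_{\omega\ge t_{j+1}}\log|H_{R_j}/M^2|\ \ge\ \tfrac1{30}R_j^2q_j,\qquad 1\le j\le J .
\end{equation}
For $j=J$, \eqref{two} and the two-constants theorem give $y_J\ge d_JR_J^2/4$. For $j<J$, apply that theorem to $H_{R_j}/M^2$ at the levels $t_j,t_{j+1},t_{j+2}$, and use \eqref{Hest} at the last level. This gives
\[
y_j\ge\frac{d_j}{2d_{j+1}}\Big(\min\big(y_{j+1},R_j^2/4\big)-1\Big).
\]
By induction the minimum is at least $(e^2/30)R_j^2q_{j+1}$, and this quantity is large. So the bracket is at least $R_j^2q_{j+1}/10$. As $q_{j+1}d_j/d_{j+1}=e^{-1/m^3}q_j$, \eqref{flat} follows.

For $j_*\le j\le j_*+2m$, both $q_j$ and $d_j/d_{j_*}$ are $1+O(m^{-2})$. Put
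\[
j_0=j_*+m,\qquad r=r_0e^{-j_0},\qquad G=(t_{j_0}-\omega)/d_{j_*},\qquad \Omega=\{|G|<m/2\}.
\]
The function $G$ is harmonic on $\Omega$, and $\chi\le-1$ there by \S\ref{sec:z}. Since $\rho$ lies below its chords,
\begin{equation}\label{cone}
\log(|\eps|/r)\le G+o(1)\qquad\text{uniformly on }\Omega .
\end{equation}
There is a point $P_*$ with $G=0$ and $|\eps|=r$. We may assume that $\eps(P_*)/r$ tends to a unit vector $u\in\CC^2$. Choose $u_m\in\lceil T\rceil^{-1}\ZZ[i]^2$ with $u_m\to u$, and define
\[
\lambda=\langle\eps,u_m\rangle,\qquad \zeta=\lambda/r,\qquad v=\log|\zeta|-G .
\]
Then $v$ is subharmonic on $\Omega$, $v\le o(1)$, $v(P_*)\to0$ and $\zeta(P_*)\to1$. By \eqref{cone}, $\eps/\lambda$ is close to $u$ wherever $v$ is close to $0$.

Call a sequence of points $P_m\in\Omega$, possibly along a subsequence of $m$, \emph{admissible for} $\zeta'\ne0$ if $\zeta(P_m)\to\zeta'$ and $v(P_m)\to0$. Along such a sequence $\eps/\lambda\to u$. Choose $j$ with $t_{j+1}\le\omega(P_m)<t_{j+2}$; then $R_j|\lambda|$ lies between two positive absolute constants. Note that $r^2\log M\to0$. By \eqref{flat} and \eqref{Hest}, for every small fixed $\kappa>0$,
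\begin{equation}\label{flat2}
\limsup r^2\log\big|H_{\kappa/|\lambda|}(P_m)\big|\le-\frac{\kappa^2}{40|\zeta'|^2}.
\end{equation}
The constant here does not depend on $T$; this is the purpose of the choice of $j_*$.

\subsection{Indicator functions}\label{sec:ind}

Let $H=(H_m)$ be a sequence of functions with the following property. For some $\delta>0$, every compact annulus in $\CC\setminus\{0\}$ and all large $m$, $H_m$ is holomorphic at the points of $\Omega$ over the annulus with $v\ge-\delta$, and $r^2\log|H_m|$ is bounded above there uniformly in $m$. Define
\[
V[H](\zeta')=\sup\limsup r^2\log|H_m(P_m)|,
\]
the supremum being taken over the sequences admissible for $\zeta'$. Clearly $V[H+H']\le\max(V[H],V[H'])$.

\begin{lemma}\label{ind}
The function $V[H]$ is subharmonic on $\CC\setminus\{0\}$, or identically $-\infty$.
\end{lemma}

\begin{proof}
Fix an annulus and $B>0$. Over the annulus, consider the function equal to $\max(r^2\log|H_m|+Nv,\,-B)$ on $\Omega\cap\{v>-\delta\}$ and to $-B$ elsewhere on $\cC$. On the first set $G$ is bounded, so its relative boundary lies in $\{v=-\delta\}$. For large $N$ the function equals $-B$ near that boundary, and so it is subharmonic.

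Its maximum over the fibres of $\zeta$ is subharmonic on the annulus. So is the upper limit of these maxima as $m\to\infty$, taken along convergent sequences of points. As $N\to\infty$ the upper limits decrease, and by a diagonal argument they tend to $\max(V[H],-B)$. Finally let $B\to\infty$.
\end{proof}

We also need a supply of admissible sequences. The maximum of $-1$ and of the values of $v$ on the fibres of $\zeta$ in $\Omega$ is subharmonic on $\frac12<|\zeta|<2$. It is at most $o(1)$, and it tends to $0$ at $\zeta(P_*)$. Hence it tends to $0$ locally in $L^1$.

Consequently, if $|\zeta_0|=1$, there is a sequence admissible for $\zeta_0$ whose $\zeta$-values have distance at least $T^{-2}$ from the bad values. Indeed, the excluded area is $O(T^{-2})$. By (S), discs of radius $cT^{-2}$ about these values lift to $U\setminus\Gamma$. There $G$ is harmonic and $|G|\le1/\tau=T^9$, so it varies by $o(1)$ on the concentric discs $\Delta_m$ of radius $T^{-12}$. Thus
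\begin{equation}\label{discs}
\text{every sequence $P_m\in\Delta_m$ is admissible for $\zeta_0$.}
\end{equation}

\subsection{The paths of steepest descent}

Let $Y(\eta)$ be the solution of
\[
S(u,Y)=\tfrac12\eta^2,\qquad Y\sim\eta\quad(\eta\to0),
\]
continued along rays from the origin. The form $Y\,dY/D(u,Y)$ has one zero on the sphere, at $Y=0$. Its poles, among which is $\infty$, are at infinite distance in the metric it defines. So the continuation along a ray stops only if $Y$ returns to $0$. We call the point $\eta$ of first return \emph{singular}.

A returning path is a trajectory of a vector field and therefore a simple loop. Hence $\eta^2/2$ is $\pm2\pi i$ times a sum of residues, and there are only finitely many singular points. The function $Y$ is holomorphic in the plane cut radially from these points to infinity.

At least one singular point exists. Otherwise $Y$ would be entire, vanish only once, and omit the zeros of $D(u,\cdot)$, of which there is at least one. By Picard's theorem it would be a polynomial, which omits no value.

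For $\eta$ in the cut plane define
\[
N(\eta)=\frac1\lambda\int_{Y([0,\eta])}\exp\Big(-\frac{S(\eps/\lambda,Y)}{\lambda^2}\Big)\frac{dY}{D(\eps/\lambda,Y)} .
\]
This is the integral of $w\,dy$ along the path $y=Y/\lambda$, and it is holomorphic where $\eps/\lambda$ is close to $u$. If $-\eta$ also lies in the cut plane, put
\[
H^\eta=\int_0^zw\,dy-(1-\alpha)N(-\eta)-\alpha N(\eta).
\]
Lemma~\ref{ind} applies to $H^\eta$.

Along a sequence admissible for $\zeta$, the exponent of the integrand at $Y(\theta)$ is $-r^{-2}(\frac12\theta^2/\zeta^2+o(1))$, locally uniformly in $\theta$. Therefore
\begin{equation}\label{diff}
V[H^\eta-H^{\eta'}](\zeta)\le-\tfrac12\min_{\theta\in\gamma}\Re(\theta/\zeta)^2
\end{equation}
for every path $\gamma$ from $\eta$ to $\eta'$ such that $\pm\gamma$ lie in the cut plane.

Call $\phi$ \emph{regular} if the line $e^{i\phi}\mathbb R$ contains no singular point. Let $\phi$ be regular and $\delta>0$. Then, for $s\ge1$ and $|\arg\zeta-\phi|<\frac\pi4-\delta$,
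\begin{equation}\label{flat3}
V[H^{se^{i\phi}}](\zeta)\le-c(\delta)|\zeta|^{-2},\qquad c(\delta)>0 .
\end{equation}
Indeed, the difference between $H^{se^{i\phi}}$ and $H_{\kappa/|\lambda|}$ consists of integrals from $\pm\kappa\zeta/|\zeta|$ to $Y(\pm se^{i\phi})$. Take $\kappa$ small in terms of $\delta$. Follow an almost circular arc to $Y(\pm\kappa e^{i\phi})$ and then the image of the ray. On these paths $\Re(S(u,Y)/\zeta^2)\ge c(\delta)|\zeta|^{-2}$. Now \eqref{flat2} gives \eqref{flat3}.

Take a short closed interval $[\phi_1,\phi_2]$ of regular directions, and let $\delta=(\phi_2-\phi_1)/3$. By \eqref{diff}, for every $B$ the functions $\max(V[H^{se^{i\phi_k}}],-B)$ are locally independent of $s$, for large $s$, on the sector $|\arg\zeta-\phi_k|<\frac\pi4-\delta$. Using arcs $|\theta|=s$ in \eqref{diff}, we see that the limits for $k=1$ and $k=2$ agree where the sectors overlap.

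Letting $B\to\infty$, we obtain a function on a sector of opening $\frac\pi2+\delta$. It is subharmonic or identically $-\infty$, and it is at most $-c(\delta)|\zeta|^{-2}$. In the variable $\zeta^{-2}$ the opening exceeds $\pi$. So the function is identically $-\infty$ by the Phragm\'en--Lindel\"of principle, as in Watson's uniqueness theorem. One more use of \eqref{diff}, along a ray, gives
\begin{equation}\label{sharp}
V[H^\eta](\zeta)\le-\tfrac12\Re(\eta/\zeta)^2
\qquad\text{if $\arg\eta$ is regular and }|\arg(\eta/\zeta)|<\tfrac\pi4 .
\end{equation}

\subsection{Crossing a Stokes line}

Let $\eta_0$ be a singular point of least modulus. Put
\[
\zeta_0=\eta_0/|\eta_0|,\qquad \eta_\pm=(1+\delta)\eta_0e^{\pm i\delta'},\qquad 0<\delta'\ll\delta\ll1 .
\]
We work on the discs $\Delta_m$ of \eqref{discs}. From here on, $c>0$ may depend on $u,\delta,\delta'$, but not on $m$. By \eqref{sharp},
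\begin{equation}\label{jump}
|H^{\eta_+}-H^{\eta_-}|\le\exp\big(-(\tfrac12|\eta_0|^2+c)/r^2\big).
\end{equation}

We now compute the same difference. After the loop $Y([0,\eta_0])$, the integrand $w$ is multiplied by a factor $e^{2\pi i\beta_+}$ of modulus $\exp(-(\frac12|\eta_0|^2+o(1))/r^2)$. Near $\eta_0$, the value $Y(\eta)$ is the original branch of $Y$ evaluated at $\sqrt{\eta^2-\eta_0^2}$. Thus $Y(\eta_+)$ and $Y(\eta_-)$ lie in the two opposite valleys of the saddle point $Y=0$. Consequently
\[
N(\eta_+)-N(\eta_-)=\pm e^{2\pi i\beta_+}\big(N_{\kappa/r}+O(e^{-c/r^2})\big),
\]
where $\kappa$ is small and fixed and $N_{\kappa/r}\to\sqrt{2\pi}$.

If $-\eta_0$ is not singular, then $N(-\eta_+)-N(-\eta_-)$ is an integral over the image of a short arc of modulus $(1+\delta)|\eta_0|$. It obeys the bound in \eqref{jump}. Hence $|\alpha|\le e^{-c/r^2}\le e^{-R_0}$ on $\Delta_m$. By Lemma~\ref{liou}, $\alpha$ vanishes on $\cC$.

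If $-\eta_0$ is singular, there is a second loop, with a factor $e^{2\pi i\beta_-}$ and a formula of the same kind. The two loops meet only at $0$ and divide the sphere into three simply connected regions. Each region contains a pole, since otherwise $\Im(S/\eta_0^2)$ would be harmonic in it and constant on its boundary. So there are three distinct poles, that is, $u_1u_2(u_1+u_2)\ne0$, and the two loops isolate different ones.

The exponents of $e^{-S}$ at the three poles are $a_1,a_2,a_3$. Hence $\beta=\beta_--\beta_+$ belongs to $\mathcal B$, and $\beta=O(r^{-2})$ on $\Delta_m$. In particular $|\beta|\le T^{2K}$. Dividing \eqref{jump} by the first factor, we obtain
\begin{equation}\label{cancel}
|\alpha\pm(1-\alpha)e^{2\pi i\beta}|\le e^{-c/r^2}\qquad\text{on }\Delta_m .
\end{equation}

Let primes denote derivatives with respect to $\lambda$, and put $\psi=\alpha(1-\alpha)\beta'$. Differentiate \eqref{cancel} by Cauchy's estimate and eliminate the exponential. On a smaller concentric disc we find
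\[
|\alpha'-2\pi i\psi|\le e^{-c/r^2},\qquad\text{and then}\qquad|\alpha''\psi-\alpha'\psi'|\le e^{-c/r^2}.
\]
By Lemma~\ref{liou}, $\alpha''\psi-\alpha'\psi'$ vanishes identically.

Suppose $\psi\not\equiv0$. Then $d\log(\alpha/(1-\alpha))$ is a constant multiple of $d\beta$. It has no residues, so $\alpha$ is constant. But then $\psi$ is exponentially small on the disc, contrary to Lemma~\ref{liou}. Thus $\psi\equiv0$, and the same lemma gives $\alpha'\equiv0$.

The value $\alpha=1$ is excluded by \eqref{cancel}. So either $\alpha=0$, or $\beta$ is constant and \eqref{concl} holds. For large $m$ our curves are therefore not counterexamples, and Theorem~\ref{curves} is proved.\qed

\section{Results for rational points}\label{sec:points}

Let $A$ be a large integer, let $L$ be large in terms of $A$, and put $R=L^A$. Call a quadruple of length at most $L$ \emph{hard} if
\[
\min(a,b)\ge R^4\qquad\text{and}\qquad|I_p(a,b)-\alpha|\le e^{-R^2}.
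\]
We show that there are only $L^{O(1)}$ hard quadruples outside case (ii) of Theorem~\ref{sep}. All exponents written $O(1)$ in this section are independent of $A$, which is chosen last.

For a hard quadruple, \S\ref{sec:rep} gives $|\eps|\le2R^{-2}$. It also gives $|z|\le L$, because $2^{-L}\le\alpha\le1-2^{-L}$. Hence $|H_R|\le e^{-R^2/5}$. We associate with the quadruple the \emph{hard point}
\[
x=(R^2\eps_1,\ R^2\eps_2,\ z,\ \alpha),
\]
which determines it. This point lies in the ball of radius $2L$, and its coordinates lie in $\QQ(\sqrt{ab\nu})$ and have logarithmic height $O(L)$. The function $F(x)=e^{-10L^2}H_R$ is holomorphic, with $|F|\le1$, in the ball of radius $3L$.

\subsection{Lowering the dimension}

\begin{proposition}\label{step}
There is an absolute $c_2\ge1$ with the following property. Let $T\ge L$ and $T^{c_2}\le R$. Let $W\subset\CC^4$ be irreducible over $\QQ(i)$, of dimension $k\ge1$ and size at most $T$. Then one of the following holds.
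\begin{enumerate}
\item[(1)] Every hard point of $W$ has $\alpha=\frac12$ and $|a-b|\le T^{c_2}$.
\item[(2)] The hard points of $W$ lie on at most $T^{c_2}$ varieties irreducible over $\QQ(i)$, each of dimension less than $k$ and size at most $T^{c_2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that (1) fails. In particular $W$ contains a hard point, so the elements of $\mathcal B$ are rational functions on $W$.

Apply Lemma~\ref{weier} at the points of a rational grid of mesh $T^{-O(1)}$. We obtain $T^{O(1)}$ pairs $(\Delta,\pi)$ such that every hard point lies in some $\Delta$, with $\pi(x)$ in the polydisc of radius $\frac14$. Fix a pair with $W\cap\Delta\neq\emptyset$. The map $\pi$ makes $W\cap\Delta$ a branched covering of the polydisc of radius $4$, with at most $T$ sheets.

The product $\Phi$ of the values of $F$ over the fibres is holomorphic. It satisfies $|\Phi|\le1$ everywhere and $|\Phi|\le e^{-R^2/5}$ at the images of hard points. We claim that
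\begin{equation}\label{lower}
|\Phi|\ge\exp(-T^{c})\text{ somewhere in the polydisc of radius }\tfrac12,
\end{equation}
for a sufficiently large absolute $c$.

There is a hypersurface in $\CC^k$, of degree $T^{O(1)}$, over whose complement $\pi|_W$ is a finite unramified covering. We may also require that, there, $\eps_1\eps_2(\eps_1+\eps_2)\neq0$ and every nonconstant function among $\alpha$ and the $\beta\in\mathcal B$ has a nonzero differential. Choose a rational point off this hypersurface in the polydisc of radius $\frac14$. Choose a rational direction that is not annihilated by any of these $O(T)$ differentials at the points above it. Both can be taken from grids, with heights $T^{O(1)}$.

Consider the components of the inverse image of the resulting line that project onto it. On each of them, $\alpha$ or $\beta$ is constant only if it is constant on the complex components of $W$. The line contains a closed disc of radius $T^{-O(1)}$, inside the polydisc of radius $\frac12$, over which all sheets are holomorphic.

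If \eqref{lower} fails, then on one sheet the mean of $\log|F|$ over the boundary circle is at most $-T^{c-1}$. By Poisson's inequality, $\log|F|\le-T^{c-1}/3$ on the disc of half the radius. In the coordinates $(\eps,z,\alpha)$ this smaller disc lies on a curve of size $T_1=T^{O(1)}$, where $T_1\ge3T$ does not depend on $c$. For large $c$, and then large $c_2$, the hypotheses of Theorem~\ref{curves} hold with $T_1$ in place of $T$.

The conclusion of that theorem passes to the complex component of $W$ containing the curve. The components of $W$ are conjugate, and $\alpha$ and $\beta$ are rational at a hard point. So the constants in the conclusion equal the values at every hard point of $W$. At such a point $\alpha\in(0,1)$ and $\beta\in\ZZ$.

Thus \eqref{concl} gives $|2\alpha-1|\le e^{-T_1}$, and so $\alpha=\frac12$. It also gives $|\beta|\le T_1^{2K}<\min(a,b)$. The only forms in $\mathcal B$ that can be this small for positive $a,b$ are $\pm(a-b)$. So (1) holds, contrary to our assumption. This proves \eqref{lower}.

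Lemma~\ref{interp} now gives a nonzero polynomial $Q$ of size $T^{O(1)}$ such that $Q\circ\pi$ vanishes at the hard points under consideration. Since $\pi$ is dominant on $W$, the polynomial $Q\circ\pi$ does not vanish on $W$. The components of $W\cap\{Q\circ\pi=0\}$, for all pairs $(\Delta,\pi)$, give (2).
\end{proof}

Start with $W=\CC^4$ and $T=L$, and apply the proposition at most four times. With $B=c_2^4$, all but $L^{O(1)}$ hard quadruples satisfy
\begin{equation}\label{special}
\alpha=\tfrac12,\qquad |a-b|\le L^B .
\end{equation}

\subsection{The median for nearly equal parameters}

In the case \eqref{special} the Stokes jumps cancel, and the median has a convergent expansion. We use the denominators of its coefficients, in the manner of Eisenstein's theorem on algebraic power series.

By symmetry let $a=b+j$, with $0\le j\le L^B$ fixed. Put $s=1/b$ and $X=b(2p-1)$. Substitute $t=(1+y)/2$ in \eqref{beta}. The equation $I_p(a,b)=\frac12$ becomes
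\[
2\int_0^{sX}(1+y)^j(1-y^2)^{b-1}dy=\int_0^1\big((1+y)^j-(1-y)^j\big)(1-y^2)^{b-1}dy .
\]
This is $\Psi(s,X)=0$, where
\[
\Psi=\int_0^X(1+sy)^j(1-s^2y^2)^{1/s-1}dy-\frac12\sum_{k\ge0}\binom j{2k+1}\frac{k!\,s^k}{(1+s)\cdots(1+ks)} .
\]
In \eqref{rep} the density is bounded below near the median. Hence, for a hard quadruple, $X$ is within $e^{-R^2/2}$ of the solution $X(s)$ of this equation. In particular each $b$ allows at most one $p$. If $j=0$, then $X(s)=0$ and $p=\frac12$, which is case (ii). Let $j\ge1$.

For $|X|\le2j$ and $|s|\le c/j^3$, with small $c$, the function $\Psi$ is holomorphic and equals $X-\frac j2+O(|s|j^3)$. After decreasing $c$, the solution $X(s)=\sum X_ns^n$ is therefore holomorphic, with $|X(s)|\le j$, for $|s|\le c/j^3$.

Write $\Psi=X-\frac j2+\sum_{n\ge1}\psi_n(X)s^n$. From
\[
(1-s^2y^2)^{1/s-1}=\sum_{k\ge0}\frac{(-sy^2)^k}{k!}\prod_{i=1}^k(1-is)
\]
we see that $\psi_n$ is a polynomial of degree $2n+1$, with leading coefficient $(-1)^n/(n!(2n+1))$. The denominators of its other coefficients divide $2\,n!\,(2n)!$. We have $X_0=j/2$, and $-X_n$ is the coefficient of $s^n$ in $\sum_{i\ge1}\psi_i(X(s))s^i$. This recursion has two consequences.

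First, $X_0,\dots,X_n$ have a common denominator dividing $2\big(16((2n+1)!)^2\big)^n$. Together with Cauchy's estimate, this shows that they have $(nL)^{O(1)}$ digits. Second, if $\ell=2n+1$ is a prime not dividing $j$, then $X_0,\dots,X_{n-1}$ are $\ell$-integral and $X_n$ is not.

Apply Lemma~\ref{interp} in two variables to the function $X-X(s)$, after rescaling $s$, $X$ and the function by rational factors of height $L^{O(1)}$. The hard pairs $(s,X)$ lie on $L^{O(1)}$ curves $Q=0$, with $Q\in\ZZ[s,X]$ irreducible and of size $L^{O(1)}$. A polynomial not involving $X$ allows only $L^{O(1)}$ values of $b$. For the others we show that $\varphi(s)=Q(s,X(s))$ vanishes to order at most $L^{O(1)}$ at $s=0$.

The resultant of $Q$ and $Q_X$ with respect to $X$ is a nonzero polynomial of degree $L^{O(1)}$. So either $\varphi$ has order $L^{O(1)}$, or
\[
Q_X(s,X(s))=\kappa s^h+\cdots,\qquad \kappa\ne0,\quad h=L^{O(1)} .
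\]
In the second case $\kappa$ is a rational number with $L^{O(1)}$ digits. Choose a prime $\ell=2n+1\le L^{O(1)}$, with $n>h$, that divides neither $j$ nor the numerator or denominator of $\kappa$. Expand $Q$ about $X_0+\dots+X_{n-1}s^{n-1}$. The coefficient of $s^{n+h}$ in $\varphi$ is $\kappa X_n$ plus an $\ell$-integral number, and so it is not zero.

In both cases $\varphi$ has a nonzero Taylor coefficient of index $L^{O(1)}$ with $L^{O(1)}$ digits. Hence its maximum on $|s|\le c/(16j^3)$ is at least $\exp(-L^{O(1)})$. At a hard pair on $Q=0$ we have $|\varphi(1/b)|\le e^{-R^2/3}$. Lemma~\ref{interp} in one variable leaves $L^{O(1)}$ values of $b$. Summing over $Q$ and $j$ completes the count of hard quadruples.

\begin{proof}[Proof of Theorem~\ref{sep}]
Fix $A$ large enough for the preceding arguments. If $\min(a,b)\ge L^{4A}$, all but $L^{O(1)}$ quadruples satisfy (ii) or $|I_p(a,b)-\alpha|>\exp(-L^{2A})$. If $\min(a,b)<L^{4A}$, Lemma~\ref{small} gives (i) or (iii) for large $C$. A further increase of $C$ covers the finitely many small values of $L$.
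\end{proof}

\section{Inverting the binomial distribution function}\label{sec:bin}

\subsection{The algorithmic steps of the inversion procedure}

Let $C$ be an integer for which Theorem~\ref{sep} holds. For a quadruple of length at most $L$, we compare $I_p(a,b)$ with $\alpha$ as follows.
\begin{enumerate}
\item If $a=b$ and $p=\alpha=\frac12$, report equality.
\item If $\min(a,b)\le L^C$, test for equality by Lemma~\ref{small}, and report it if it holds.
\item Otherwise, or if the test fails, compute $I_p(a,b)$ within $2^{-L^C-2}$ by Lemma~\ref{eval}.
\item If the result differs from $\alpha$ by more than $2^{-L^C-1}$, report the sign of the difference. If not, report ``undecided''.
\end{enumerate}
This takes polynomial time and never gives a wrong answer. By Theorem~\ref{sep}, at most $L^C$ quadruples are undecided.

To invert $P$, use \eqref{rel} and bisection on $0\le x\le n$, noting that $P(n,p,n)=1$. This needs $O(L)$ comparisons. If an input $(n,p,\alpha)$ is undecided, then so is some quadruple $(n-x,x+1,1-p,\alpha)$, and that quadruple determines the input. Summing over the possible lengths and increasing the constant, we obtain Theorem~\ref{main}(a) for $P$.

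For (b), simulate the algorithm by a circuit of polynomial size. Add a table of the undecided inputs and their quantiles. The table has polynomially many entries of $O(L)$ bits each.\qed

\begin{remark}
The same construction gives polynomial-size circuits for the comparison of $I_p(a,b)$ with $\alpha$, and hence for the decision of the exact one-sided binomial test. Bisection in $p$ then gives the first $L$ binary digits of the solution of $I_p(a,b)=\alpha$, correctly, for all data of length at most $L$ as in Theorem~\ref{sep}. This includes the Clopper--Pearson confidence limits. By the theorem of Karp and Lipton \cite{KL}, none of these problems is NP-hard unless the polynomial hierarchy collapses.
\end{remark}

\section{Inverting the negative binomial distribution function}\label{sec:neg}

For data of length at most $L$, the mean $r(1-p)/p$ is less than $2^{2L}$, and $1-\alpha\ge2^{-L}$. By Markov's inequality the quantile is less than $2^{3L}$. We apply bisection to the quadruples $(r,x+1,p,\alpha)$, which have length at most $3L$. Each of them determines the input, so the argument of \S\ref{sec:bin} proves both parts of Theorem~\ref{main} for $P^{NB}$.\qed

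\begin{remark}
We have $P(n,p,x)=1-P^{NB}(x+1,p,n-x-1)$. Theorem~\ref{main} therefore also covers the sample size problem of finding the least $n$ with $P(n,p,x)\le\alpha$. Noninteger values of $r$ are not covered by our proof.
\end{remark}

\section{Appendix. Summary of the auxiliary results}

A polynomial over $\ZZ[i]$ has \emph{size} at most $T$ if its degree and the logarithms of the moduli of its coefficients are at most $T$. A variety has size at most $T$ if it is the zero set of such polynomials and its degree is at most $T$. The number of variables is always bounded.

We use standard effective elimination theory; see \cite{KPS,BG}. Irreducible factors, irreducible components over $\QQ(i)$, intersections, and closures of images under rational maps, formed from objects of size at most $T$, have size $T^{O(1)}$.

We also use two classical lower bounds. The first is Liouville's inequality \cite{BG}. Let $Q$ have size at most $T$, and let the coordinates of $x$ lie in a field of bounded degree and have logarithmic height at most $U\ge1$. Then either $Q(x)=0$ or $\log|Q(x)|\ge-O(T+U\deg Q)$.

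The second is Baker's theorem \cite{BW}. If $x,y$ are positive rationals of lengths at most $L_1,L_2\ge1$, if $b$ is a positive integer, and if $x^by\ne1$, then
\begin{equation}\label{baker}
|x^by-1|\ge\exp\big(-O(L_1L_2\log(b+1))\big).
\end{equation}

\begin{lemma}\label{liou}
Let $\cC$ be as in Theorem~\ref{curves}, and let $\lambda$ be a linear form over $\QQ(i)$, of logarithmic height at most $T$, that is nonconstant on $\cC$. Let $\varphi\not\equiv0$ be obtained from the coordinates by a bounded number of rational operations and differentiations with respect to $\lambda$. Suppose that $\lambda$ maps a disc in $\cC$ conformally onto a disc of radius at least $e^{-T}$ inside the unit disc. Then $\sup|\varphi|\ge\exp(-T^{O(1)})$ on that disc.
\end{lemma}

\begin{proof}
Elimination gives a relation $Q(\lambda,\varphi)=0$ of size $T^{O(1)}$. After dividing by a power of $\varphi$, we may assume $Q(\lambda,0)\not\equiv0$. The leading coefficient of $Q(\lambda,0)$ has modulus at least $1$, so $|Q(\lambda,0)|\ge e^{-T\deg Q}$ somewhere on the closed disc. Compare this with $Q(\lambda,\varphi)=0$.
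\end{proof}

The next lemma is a rational form of the construction in \cite{BN}.

\begin{lemma}\label{weier}
Let $W\subset\CC^4$ have pure dimension $k\ge1$ and degree at most $T$, where $T\ge2$, and let $x_0\in\CC^4$. There are an open set $\Delta$ and a linear map $\Lambda:\CC^4\to\CC^k$, with entries in $\QQ(i)$ of height $T^{O(1)}$, such that:
\begin{enumerate}
\item[(1)] $\Delta$ contains a ball of radius $T^{-O(1)}$ about $x_0$ and lies in the ball of radius $1$ about $x_0$;
\item[(2)] $\pi(x)=\Lambda(x-x_0)$ maps $W\cap\Delta$ properly to the polydisc of radius $4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_0=0$. We use induction on the ambient dimension $n$, for varieties of dimension at most $k$ and balls of radius $\varrho=T^{-O(1)}$. For $n=k$ take a polydisc.

For $n>k$, the variety lies in a hypersurface of degree at most $T$. The area of the hypersurface in the ball is $O(T\varrho^{2n-2})$. By Lelong's lower bound for the area in small balls, its $\delta\varrho$-neighbourhood occupies a fraction $O(T\delta^2)$ of the ball. The union of the multiples of this neighbourhood by all $e^{i\theta}$ occupies a fraction $O(T\delta)$.

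So there is a vector $v$, with $\varrho/4<|v|<\varrho/2$, whose circle $\{e^{i\theta}v\}$ has distance at least $c\varrho/T$ from $W$. After a small change, $v$ has entries in $\QQ(i)$ of height $T^{O(1)}$. Write $x=x'+tv$, where $x'$ lies in the coordinate hyperplane that omits the largest coordinate of $v$. Then $W$ does not meet the set $|t|=1$, $|x'|\le c'\varrho/T$.

Apply the induction hypothesis, with radius $c'\varrho/T$, to the Zariski closure of the image of $W$ under $x\mapsto x'$. Take the product of the resulting open set with $\{|t|<1\}$.
\end{proof}

The last lemma is a variant of the usual construction of an auxiliary polynomial.

\begin{lemma}\label{interp}
Let $1\le k\le4$ and let $U$ be a large integer. Let $\Phi$ be holomorphic, with $|\Phi|\le1$, in the polydisc of radius $4$ in $\CC^k$. Suppose $|\Phi|\ge e^{-U}$ at some point of the polydisc of radius $\frac12$. Then a nonzero integer polynomial of size at most $U^{12}$ vanishes at every point $x$ of the polydisc of radius $\frac14$ such that $|\Phi(x)|\le4^{-U^{12}}$ and the coordinates of $x$ lie in a field of degree at most $4$ and have logarithmic height at most $U$.
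\end{lemma}

\begin{proof}
Put $n=U^6$ and $N=n^2$. Let $\mathcal P_N$ be the space of polynomials of degree less than $N$ in each variable, with the $L^2$ norm of the unit torus. Let $\Pi$ be the orthogonal projection onto it.

By Poisson's inequality, the geometric mean of $|\Phi|$ on the torus is at least $e^{-81U}$. A polynomial $q$ with lexicographic leading coefficient $1$ has geometric mean at least $1$, and so $\|q\Phi\|\ge e^{-81U}$. Apply Gram--Schmidt orthogonalization to the products of $\Phi$ with the monomials. It shows that the singular values of multiplication by $\Phi$ on $\mathcal P_{N-n}$ have geometric mean at least $e^{-81U}$.

These singular values are at most $1$. Hence $\|q\Phi\|\ge e^{-n/2}\|q\|$ on a subspace $\mathcal V\subset\mathcal P_{N-n}$ of codimension $O(UN^k/n)$. Truncating the Taylor series of $\Phi$ gives $\|q\Phi-\Pi(q\Phi)\|=O(4^{-n})\|q\|$. So $\mathcal V'=\Pi(\mathcal V\Phi)$ has codimension $O(UN^k/n)$ in $\mathcal P_N$, and $\|q\|\le2e^{n/2}\|\Pi(q\Phi)\|$ on $\mathcal V$.

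At a point $x$ as in the lemma, both $q\Phi$ and $q\Phi-\Pi(q\Phi)$ are $O(4^{-N})\|q\|$. Therefore
\[
|Q'(x)|\le e^{-N}\|Q'\|\qquad\text{for all }Q'\in\mathcal V' .
\]

Let $d=\lfloor cN/U\rfloor$, with a small absolute $c>0$. There are at least $\exp(Ud^{k+1})$ integer polynomials in $\mathcal P_d$ with coefficients in $[0,e^{Ud}]$. Their projections onto the orthogonal complement of $\mathcal V'$ are covered by $\exp(O(UN^{k+1}/n))$ sets of diameter $e^{-N}$. As $n$ is much larger than $U^{k+1}$, two projections lie in the same set.

The difference $Q\ne0$ of the two polynomials is within $e^{-N}$ of $\mathcal V'$, and $\|Q\|\le e^{2Ud}$. Thus $|Q(x)|=O(e^{2Ud-N})$. If $Q(x)\ne0$, Liouville's inequality gives $|Q(x)|\ge e^{-O(Ud)}$. For small $c$ these bounds are incompatible, so $Q(x)=0$.
\end{proof}

\end{document}
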